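\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\iprod}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\nrm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Polynomial-Time Universal Kernel\\ for Learning Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a kernel, computable exactly in deterministic polynomial time, that separates every $n$-state regular language with margin $n^{-O(n)}$. The construction works for any concept class with a polynomial-time membership test, and gives margin $2^{-m}/3$ to each concept with an $m$-bit description. Up to a factor polynomial in $m$, this is optimal among polynomial-time constructions that use the membership test as a black box.
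\end{abstract}

\section{Background}
A kernel $K(x,y)=\iprod{\Phi(x)}{\Phi(y)}$ lets a learner work with hyperplanes in a feature space that is too large to write down. For this to be useful, the kernel must be cheap to evaluate and the target concept must be separated with a margin, since the margin controls the convergence of the perceptron \cite{novikoff} and the generalization of support vector machines. Even with unlimited computation, most finite concept classes admit only small margins \cite{bes}. Our subject is the margin that can be guaranteed when the kernel has to be evaluated in polynomial time.

The motivating example is the class of regular languages. Finding a smallest DFA consistent with a sample is NP-hard, even approximately \cite{pw}, and learning with other hypotheses is cryptographically hard \cite{kv}. Kontorovich, Cortes and Mohri \cite{kcm} proposed learning languages as hyperplanes and gave an efficient kernel for the piecewise-testable languages. Rational kernels are studied in \cite{ckm}, and further subregular families in \cite{hk}.

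The closest earlier result is due to Kontorovich \cite[Theorem 3.1]{k07}: every countable concept class over a countable set is linearly separable under a single finitely supported Boolean embedding. The resulting kernel for regular languages counts the automata that accept two given strings. Kontorovich conjectured that it is intractable. He asked whether any universal regular kernel is efficiently computable, and whether margins can be bounded in terms of automaton size. Kontorovich and Nadler \cite{kn} developed the counting kernel into a learning framework with generalization bounds in terms of the target's margin. Both papers approximate the kernel by sampling. Accuracy $\epsilon$ then costs about $\epsilon^{-2}$ samples, while the worst-case margins are exponentially small.

In this paper we strengthen Kontorovich's theorem by adding an exact polynomial-time algorithm for the kernel and a margin bound valid on the whole instance space (Theorem \ref{thm:main}). This answers both questions (Theorem \ref{thm:reg}) and characterizes the classes that have an efficient kernel with positive margins (Corollary \ref{cor:char}). The idea is to attach to each concept a fingerprint of the instance, so that only a few concepts contribute to $K(x,y)$ and these can be found as the roots of a few polynomials. We then show that the margin cannot be substantially improved by a black-box method (Theorem \ref{thm:lower}). For $N$ concepts, unrestricted kernels guarantee margin $N^{-1/2}$, whereas the best guarantee for efficient black-box kernels is $N^{-1}$, up to logarithmic factors. Our margins are exponentially small in the description length, so there is no conflict with the hardness results above.

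\section{Efficiently separable concept classes}
\label{sec:defs}
We take $\X=\set{0,1}^*$; any countable instance space can be viewed as a subset of it. A {\em coding} of a concept class $\C$ is a map $s\mapsto c_s$ from the nonempty binary strings onto $\C$. Every nonempty countable class has one. Put $\sigma_s(x)=1$ if $x\in c_s$ and $\sigma_s(x)=-1$ otherwise. A {\em query} asks for one value $\sigma_s(x)$, and the coding is {\em evaluable} if queries can be answered in time $\poly(|s|+|x|)$. The usual codings of automata, regular expressions, context-free grammars and circuits are evaluable.

Following \cite{k07}, $\C$ is {\em finitely linearly separable} under $\phi:\X\to\set{0,1}^\I$, with $\I$ countable, if each $\phi(x)$ has finite support and each $c\in\C$ equals $\set{x:\iprod{w}{\phi(x)}>0}$ for some finitely supported $w$. We write $\nrm{w}_0$ for the size of the support.

To speak of margins we must fix a scale. An embedding $\Phi$ into a Hilbert space, or its kernel, is {\em normalized} if $\nrm{\Phi(x)}\le1$ for all $x$. Under such an embedding, $c_s$ {\em has margin} $\gamma>0$ if some unit vector $w$ satisfies
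\[
\sigma_s(x)\iprod{w}{\Phi(x)}\ge\gamma\qquad\text{for all }x\in\X.
\]
This property depends only on the kernel. A class is {\em efficiently separable} if all its members have positive margin under one normalized, rational-valued kernel that is computable in deterministic polynomial time.

It is instructive to try the construction of \cite{k07} first. It is the direct sum of an {\em embedding by instance}, with coordinates $\pred{x=u}$, and an {\em embedding by concept}, with coordinates $\pred{x\in c_s}\pred{|s|\le|x|}$. The separator for $c_s$ memorizes the strings shorter than $s$ and uses coordinate $s$ for the rest. The kernel is a sum over exponentially many codes. One can force polynomial time by replacing the condition $|s|\le|x|$ with $2^{|s|}\le|x|$. But the separator for an $m$-bit code then memorizes all strings shorter than $2^m$, and may have $2^{2^m}$ nonzero weights. The question is whether efficiency can be had without this doubly exponential loss.

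\section{Every evaluable concept class is efficiently separable}
\label{sec:main}
We now show that it can. Part (i) below contains the theorem of \cite{k07}, and parts (ii) and (iii) are the improvement.

\begin{thm}
\label{thm:main}
For every coded concept class there are an embedding $\phi:\X\to\set{0,1}^\I$ with finite supports and positive rationals $(\lambda_i)_{i\in\I}$ such that the rescaled embedding $[\Phi(x)]_i=\sqrt{\lambda_i}\,[\phi(x)]_i$ is normalized and the following hold.
\begin{enumerate}
\item[(i)] For every code $s$ there is $w\in\set{0,1}^\I$ with $\nrm{w}_0<2^{|s|+1}$ and $\iprod{w}{\phi(x)}=\pred{x\in c_s}$ for all $x$.
\item[(ii)] Under $\Phi$, every $c_s$ has margin $2^{-|s|}/3$, attained by a finitely supported vector.
\item[(iii)] One deterministic algorithm, independent of the class, computes $\iprod{\phi(x)}{\phi(y)}$ and $K(x,y)=\iprod{\Phi(x)}{\Phi(y)}$ exactly, using $\poly(|x|+|y|)$ time and queries.
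\end{enumerate}
In particular, every class with an evaluable coding is efficiently separable.
\end{thm}

\begin{proof}
The construction has integer parameters $0\le b_m\le m$, for $m\ge1$, which we choose at the end.

\medskip\noindent{\em Fingerprints.}
Shoup's algorithm \cite{shoup} constructs an irreducible polynomial of degree $m$ over $\FF_2$ deterministically in time $\poly(m)$. We use its power basis $\theta_1,\dots,\theta_m$ to identify $\set{0,1}^m$ with the field $\FF_{2^m}$. Thus an $m$-bit string $s$ is both the code of a concept and a field element. To $x\in\X$ associate the polynomial
\[
P_x(t)=t^{|x|+1}+\sum_{i=1}^{|x|}x_it^i\in\FF_2[t].
\]
If $x\ne y$, then $P_x-P_y$ is nonzero and has no constant term, so it is nonconstant. For $|s|=m$, let $h_s(x)\in\set{0,1}^{m-b_m}$ consist of the first $m-b_m$ coordinates of $P_x(s)$. This is the classical polynomial fingerprint (cf.\ \cite{rabin}), evaluated at the code of a concept instead of a random point.

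\medskip\noindent{\em The embedding.}
The index set $\I$ consists of the strings $u\in\X$ and the triples $(s,v,\tau)$, where $s$ is a code, $v\in\set{0,1}^{|s|-b_{|s|}}$ and $\tau=\pm1$. We keep the embedding by instance from \cite{k07}, and split each concept coordinate according to the fingerprint and the label:
\begin{align*}
[\phi(x)]_u&=\pred{x=u},\\
[\phi(x)]_{(s,v,\tau)}&=\pred{|s|\le|x|}\,\pred{h_s(x)=v}\,\pred{\sigma_s(x)=\tau}.
\end{align*}
Give each coordinate $u$ the weight $1/2$, and each triple with $|s|=m$ the weight
\[
\Lambda_m=\frac{2^{-m}}{2m(m+1)}.
\]
Every code of length at most $|x|$ contributes exactly one nonzero coordinate to $\phi(x)$. Hence
\begin{equation}
\label{eq:diag}
\nrm{\phi(x)}^2=\nrm{\phi(x)}_0=2^{|x|+1}-1,
\qquad
\nrm{\Phi(x)}^2=\frac12+\sum_{m=1}^{|x|}2^m\Lambda_m=1-\frac1{2|x|+2}.
\end{equation}

\medskip\noindent{\em The hyperplanes.}
Fix a code $s$ of length $m$. Let $w$ be $1$ at the strings $u\in c_s$ with $|u|<m$ and at all triples $(s,v,1)$, and $0$ elsewhere. Then $\nrm{w}_0\le2^m-1+2^{m-b_m}<2^{m+1}$. Summing over $v$ removes the fingerprint:
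\[
\iprod{w}{\phi(x)}=\pred{x\in c_s}\pred{|x|<m}+\pred{x\in c_s}\pred{|x|\ge m}=\pred{x\in c_s}.
\]
This proves (i). For the margin, let $W$ have the entries
\[
W_u=\sqrt2\,\sigma_s(u)\quad(|u|<m),
\qquad
W_{(s,v,\tau)}=\tau\Lambda_m^{-1/2}\quad(\text{all }v,\tau),
\]
and no other nonzero entries. The same calculation gives $\iprod{W}{\Phi(x)}=\sigma_s(x)$ for all $x$. Moreover,
\[
\nrm{W}^2=2(2^m-1)+4m(m+1)2^{2m-b_m}\le4(m+1)^2\,2^{2m-b_m}.
\]
So $W/\nrm{W}$ separates $c_s$ with margin
\begin{equation}
\label{eq:margin}
\frac{2^{b_m/2}}{2m+2}\;2^{-m}.
\end{equation}

\medskip\noindent{\em The kernel.}
For $x=y$ both kernels are given by (\ref{eq:diag}). Suppose $x\ne y$, and put $\ell=\max\set{|x|,|y|}$ and
\[
S_m=\set{s\in\FF_{2^m}:h_s(x)=h_s(y)}.
\]
Then
\begin{equation}
\label{eq:kernel}
K(x,y)=\sum_{m=1}^{\min\set{|x|,|y|}}\Lambda_m\,\#\set{s\in S_m:\sigma_s(x)=\sigma_s(y)},
\end{equation}
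and $\iprod{\phi(x)}{\phi(y)}$ is the same sum without the factors $\Lambda_m$. An element $s$ lies in $S_m$ exactly when it is a root of one of the polynomials
\[
D_a=P_x-P_y-a,
\]
where $a$ ranges over the $2^{b_m}$ field elements whose first $m-b_m$ coordinates vanish. Each $D_a$ is nonconstant and has degree at most $\ell+1$. Therefore
\begin{equation}
\label{eq:few}
|S_m|\le2^{b_m}(\ell+1).
\end{equation}

The roots of $D_a$ in $\FF_{2^m}$ can be listed deterministically in time $\poly(\ell,m)$ by Berlekamp's trace method \cite{berlekamp}, which we recall. Compute $\gcd(D_a,t^{2^m}-t)$, the product of $t-s$ over the distinct roots $s$. Then, for $j=1,\dots,m$, split each current factor into its gcd with
\[
\Tr(\theta_jt)=\sum_{i=0}^{m-1}(\theta_jt)^{2^i}
\]
and the complementary factor, discarding constants. All high powers are computed by repeated squaring modulo the polynomial in question. Two roots $s,s'$ that stay in the same factor satisfy $\Tr(\theta_j(s-s'))=0$ for every $j$, so $s=s'$ by nondegeneracy of the trace form. The final factors are therefore linear.

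We can thus list $S_m$ in time $2^{b_m}\poly(\ell)$ for each $m\le\ell$, and evaluate (\ref{eq:kernel}) with two queries per listed code.

\medskip\noindent{\em The parameters.}
Take $b_m=\min\set{m,\,2\lceil\log_2(2m+2)\rceil}$. Then $2^{b_m}\le(4m+4)^2$, which gives (iii). If $b_m<m$, the fraction in (\ref{eq:margin}) is at least $1$. If $b_m=m$, it is at least $1/3$, since $3\cdot2^{m/2}\ge2m+2$ for all integers $m\ge1$. This gives (ii).
\end{proof}

A margin on all of $\X$ also bounds the number of support strings. Suppose that a concept $c$, with labels $\sigma(x)=\pm1$, has margin $\gamma$ under a normalized embedding $\Phi$, witnessed by the unit vector $w$. We apply Novikoff's argument \cite{novikoff}. Start with $V=0$ and, as long as some $x$ has $\sigma(x)\iprod{V}{\Phi(x)}\le0$, add $\sigma(x)\Phi(x)$ to $V$. After $j$ steps we have $j\gamma\le\iprod{w}{V}\le\nrm{V}\le\sqrt j$. So the process stops, and there are strings $x_1,\dots,x_j$, not necessarily distinct, with
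\begin{equation}
\label{eq:support}
c=\Big\{x:\sum_{i=1}^j\sigma(x_i)K(x_i,x)>0\Big\},\qquad j\le\gamma^{-2}.
\end{equation}
This yields a converse to the theorem.

\begin{cor}
\label{cor:char}
A class $\C$ is efficiently separable if and only if there is a single $d$ such that each $c\in\C$ is decidable in deterministic time $O(|x|^d)$.
\end{cor}
\begin{proof}
Suppose that $K(x,y)$ is computable in time $O((|x|+|y|)^e)$ with $e\ge1$. For a fixed $c$, formula (\ref{eq:support}) involves a constant number of rationals with $O(|x|^e)$ bits each, so $d=2e$ works.

Conversely, let each code $s$ describe a Turing machine, in such a way that every machine has arbitrarily long codes. Let $c_s$ be the set of $x$ that this machine accepts within $|s|(|x|+1)^d$ steps. This is an evaluable coding of a class containing $\C$, and Theorem \ref{thm:main} applies.
\end{proof}

For example, the context-free languages are efficiently separable. The class $\mathrm{P}$ is countable, hence finitely linearly separable, but by the time hierarchy theorem it is not efficiently separable.

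\section{An efficient universal regular kernel}
\label{sec:reg}
Fix an alphabet $\Sigma$ with $k\ge2$ letters; implied constants in this section may depend on $k$. To apply Theorem \ref{thm:main} we need only a short coding of automata.

\begin{thm}
\label{thm:reg}
There is a normalized kernel on $\Sigma^*$, computable exactly in deterministic polynomial time, under which, for every $n$, every language accepted by an $n$-state DFA has margin
\[
n^{-(k-1)n}\,2^{-O(n)}.
\]
It comes from rescaling a Boolean embedding under which the regular languages are finitely linearly separable. Each $n$-state language has a representation (\ref{eq:support}) with at most $n^{2(k-1)n}2^{O(n)}$ support strings.
\end{thm}
\begin{proof}
Embed $\Sigma^*$ in $\X$ by writing each letter as a block of $\lceil\log_2k\rceil$ bits. We may assume that all $n$ states are reachable. Number them in breadth-first order and list the $kn$ transitions in the order in which the search examines them. Exactly $n-1$ transitions discover a new state, and the target of such a transition is the next unused number. The code consists of $1^n0$, then $n$ bits marking the accepting states, $kn$ bits marking the discovering transitions, and $\lceil\log_2n\rceil$ bits for each of the other $(k-1)n+1$ targets. Its length is $(k-1)n\log_2n+O(n)$. Malformed codes denote the empty language. This coding is evaluable. Apply Theorem \ref{thm:main}, restrict the embedding to $\Sigma^*$, and use (\ref{eq:support}).
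\end{proof}

As a yardstick, we record a short consequence of classical group theory. It shows that the order $n\log n$ of the exponent cannot be reduced by any kernel.

\begin{prop}
\label{prop:yard}
For all large $n$, if every $n$-state language has margin $\gamma$ under a normalized embedding $\Phi$ of $\Sigma^*$, then $\gamma\le n^{-(k-1)n/2}\,2^{O(n)}$.
\end{prop}
\begin{proof}
By Dixon's theorem \cite{dixon}, two random elements generate the alternating group $A_n$ with probability tending to $1$. For $n\ge7$ this group has $n!$ automorphisms. So for large $n$ there are $N\ge\frac12(n!/2)^k/n!$ homomorphisms $\rho_1,\dots,\rho_N$ from the free group on $\Sigma$ onto $A_n$, no two of which differ by an automorphism. Hall \cite{hall} showed that the product of such a family of surjections onto a finite nonabelian simple group is again surjective. Since $A_n^N$ is finite, it is already the image of $\Sigma^*$.

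It follows that the $n$-state languages $L_i=\set{x:\rho_i(x)\text{ fixes }1}$ take every label pattern $\varepsilon\in\set{\pm1}^N$ on some string $x_\varepsilon$. If unit vectors $w_i$ separate them with margin $\gamma$, then
\[
N\gamma\le\Big\langle\sum_i\varepsilon_iw_i,\Phi(x_\varepsilon)\Big\rangle\le\Big\Vert\sum_i\varepsilon_iw_i\Big\Vert .
\]
For uniform $\varepsilon$ the right side has mean square $N$. Hence $\gamma\le N^{-1/2}$, and the claim follows from $n!\ge(n/e)^n$.
\end{proof}

Up to a factor $2^{O(n)}$, our polynomial-time kernel thus guarantees the square of the best margin that any kernel can guarantee.

\section{The cost of a larger margin}
\label{sec:lower}
With $b_m=m$ the fingerprints disappear, and (\ref{eq:margin}) gives margin about $2^{-m/2}$ at the price of exponentially many queries. We now show that the drop to about $2^{-m}$ is unavoidable for an algorithm as in Theorem \ref{thm:main}(iii).

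Let $X$ be a finite set and $[N]=\set{1,\dots,N}$. A {\em table} $H\in\set{\pm1}^{X\times[N]}$ describes $N$ concepts, one in each column. For an integer $T\ge1$, a {\em $T$-query scheme} is a deterministic algorithm that, given $x,y\in X$, reads at most $T$ entries of $H$ and outputs a real number $K_H(x,y)$, where $K_H$ must be a normalized kernel for every $H$. The entries may lie in any rows, and the running time is unrestricted. The scheme is {\em nonadaptive} if the positions read depend only on $x$ and $y$. It {\em has margin} $\gamma$ if every column of every table $H$ has margin $\gamma$ under $K_H$.

\begin{thm}
\label{thm:lower}
Let $N\ge2$ and $|X|\ge N^{22}$. If a $T$-query scheme has margin $\gamma$, then $\gamma\le4T/N$. If the scheme is nonadaptive, then $\gamma\le4\sqrt T/N$.
\end{thm}

The proof combines two losses. A typical column is rarely read. When it is read, it can contribute only a little to the kernel, because a feature vector of length at most $1$ has to be shared among $N$ columns.

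\begin{proof}
Since $\gamma\le1$, we may assume $T\le N^2$. Give $Z=X\times\set{\pm1}^N$ the uniform distribution. For $z=(x,f)$ and $z'=(y,g)$ with $x\ne y$, run the scheme on $(x,y)$ with the table that has $f$ in row $x$, $g$ in row $y$, and $-1$ elsewhere. Let $\kappa(z,z')$ be the output, and let $Q(z,z')$ be the set of $s$ such that entry $(x,s)$ or $(y,s)$ is read. For $x=y$ put $\kappa(z,z')=1$ and $Q(z,z')=\emptyset$. Then $\kappa$ is symmetric, $|\kappa|\le1$ and $|Q|\le T$. For fixed $x,y$, the function $\kappa$ is computed by a decision tree of depth at most $T$, so it is a polynomial of degree at most $T$ in $(f,g)$.

\medskip\noindent{\em Step 1: on most samples, $\kappa$ is a kernel with margin $\gamma$.}
Let $r=2N^3$ and draw $z_i=(x_i,f_i)$, $1\le i\le r$, independently from $Z$. Let $G$ be the event that the $x_i$ are distinct and that, for all $i\ne j$, the run defining $\kappa(z_i,z_j)$ reads no row $x_l$ with $l\notin\set{i,j}$. Such an $x_l$ is independent of $(z_i,z_j)$, so $G$ fails with probability
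\[
\eta\le\frac{r^2+r^3T}{|X|}\le\frac{16N^{11}}{N^{22}}\le\frac1{16N^3}.
\]
On $G$, let $H$ have $f_i$ in row $x_i$ for each $i$, and $-1$ elsewhere. Then $\kappa(z_i,z_j)=K_H(x_i,x_j)$ for $i\ne j$, and $\kappa(z_i,z_i)=1\ge K_H(x_i,x_i)$. So the matrix $(\kappa(z_i,z_j))$ is positive semidefinite. Moreover, if $\Phi_H$ is an embedding for $K_H$, then for all $s\in[N]$ and $\mu_1,\dots,\mu_r\ge0$,
\begin{equation}
\label{eq:dual}
\sum_{i,j}\mu_i\mu_jf_i(s)f_j(s)\kappa(z_i,z_j)
\ge\Big\Vert\sum_i\mu_if_i(s)\Phi_H(x_i)\Big\Vert^2
\ge\gamma^2\Big(\sum_i\mu_i\Big)^2 .
\end{equation}
The last step takes the inner product with the unit separator of column $s$.

\medskip\noindent{\em Step 2: an approximate embedding of low degree.}
We construct a map $\psi$ from $Z$ to a Euclidean space such that each $\psi(x,\cdot)$ has degree at most $T$ and, for independent $z,z'$,
\begin{equation}
\label{eq:approx}
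\E\nrm{\psi(z)}^2\le1,\qquad
\E\big(\kappa(z,z')-\iprod{\psi(z)}{\psi(z')}\big)^2\le N^{-3}.
\end{equation}
We use a Nystr\"om approximation \cite{ws}, analyzed by a telescoping argument of the kind used in correlation rounding \cite{brs}.

On $G$, choose unit vectors $v_1,\dots,v_r$ with Gram matrix $(\kappa(z_i,z_j))$. Let $\pi_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_t$. Since $\nrm{\pi_tv_{t+1}}\le1$,
\[
\iprod{\pi_tv_{t+1}}{\pi_tv_r}^2\le\nrm{\pi_tv_r}^2-\nrm{\pi_{t+1}v_r}^2,\qquad0\le t\le r-2.
\]
The right sides sum to at most $1$, so we can fix $t$ with
\[
\E\big[\mathbf 1_G\iprod{\pi_tv_{t+1}}{\pi_tv_r}^2\big]\le\frac1{r-1}.
\]
Let $M=(\kappa(z_i,z_j))_{i,j\le t}$ and $a(z)=(\kappa(z_i,z))_{i\le t}$. If $t\ge1$ and the matrix of $\kappa$ on $z_1,\dots,z_t,z$ is positive semidefinite, put $\psi_0(z)=(M^+)^{1/2}a(z)$, where $M^+$ is the pseudoinverse. Otherwise put $\psi_0(z)=0$. The map $\psi_0$ depends only on $z_1,\dots,z_t$. In the first case $\nrm{\psi_0(z)}$ is the length of a projection of a unit vector, so $\nrm{\psi_0(z)}\le1$ always. The difference
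\[
\kappa(z_{t+1},z_r)-\iprod{\psi_0(z_{t+1})}{\psi_0(z_r)}
\]
equals $\iprod{\pi_tv_{t+1}}{\pi_tv_r}$ on $G$, and has absolute value at most $2$ off $G$. Its mean square is at most $1/(r-1)+4\eta\le N^{-3}$. Hence $\psi_0$ satisfies (\ref{eq:approx}) for some values of $z_1,\dots,z_t$, which we fix.

Obtain $\psi$ by deleting the terms of degree above $T$ from the Fourier expansion of each $\psi_0(x,\cdot)$. This does not increase the mean square norm. Also, $\iprod{\psi(z)}{\psi(z')}$ is the orthogonal projection of $\iprod{\psi_0(z)}{\psi_0(z')}$ onto the functions of degree at most $T$ in each of $f$ and $g$. That projection fixes $\kappa$, so $\psi$ satisfies (\ref{eq:approx}) too.

\medskip\noindent{\em Step 3: most columns have little effect on $\psi$.}
In the general case, let $u_s(x,f)$ be the average of $f(s)\psi(x,f)$ over the single coordinate $f(s)$, and put $d=T$. In the nonadaptive case, average over all of $f$, and put $d=1$. By Parseval's identity,
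\[
\sum_{s=1}^N\E\nrm{u_s(z)}^2\le d.
\]
Indeed, in the first case a Fourier coefficient of degree $j\le T$ is counted $j$ times. In the second, only those of degree $1$ are counted, once each. Define
\[
\mu_s(z)=\pred{\nrm{u_s(z)}^2\le2d/N}.
\]
From now on $s$ is uniform in $[N]$ and independent of everything else. Markov's inequality gives $\E\mu_s(z)\ge1/2$.

\medskip\noindent{\em Step 4: two estimates of one correlation.}
For independent $z=(x,f)$ and $z'=(y,g)$, let
\[
A=\E\big[\mu_s(z)\mu_s(z')f(s)g(s)\kappa(z,z')\big].
\]
Apply (\ref{eq:dual}) to a fresh sample, with $\mu_i=\mu_s(z_i)$. Off $G$, the left side is at least $-r^2$ and the right side is at most $r^2$. Taking expectations and using $\E(\sum_i\mu_i)^2\ge r^2/4$, we get
\begin{equation}
\label{eq:Alow}
r+r(r-1)A\ge\gamma^2r^2/4-2\eta r^2.
\end{equation}

For an upper bound, fix $s,x,y$ and all coordinates of $f,g$ other than $f(s),g(s)$. This determines $\mu_s(z)$ and $\mu_s(z')$. It also determines whether $s\in Q(z,z')$, since the run does not depend on these two bits until it reads one of them. If $s\notin Q(z,z')$, then $\kappa$ does not depend on them at all, and the contribution to $A$ is zero. Thus
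\[
A=\E\big[J\,f(s)g(s)\kappa(z,z')\big],
\qquad J=\pred{s\in Q(z,z')}\mu_s(z)\mu_s(z'),
\]
where $J\in\set{0,1}$ and $\E J\le T/N$. The variable $J$ does not depend on $f(s),g(s)$, and in the nonadaptive case it does not depend on $f,g$. Write $\kappa(z,z')=\iprod{\psi(z)}{\psi(z')}+R$ and average the first term over those coordinates. By the definition of $\mu_s$, the Cauchy--Schwarz inequality and (\ref{eq:approx}),
\begin{align*}
A&=\E\big[J\iprod{u_s(z)}{u_s(z')}\big]+\E\big[Jf(s)g(s)R\big]\\
&\le\frac TN\cdot\frac{2d}N+\sqrt{\frac TN}\;N^{-3/2}\;\le\;\frac{3dT}{N^2}.
\end{align*}
Together with (\ref{eq:Alow}), this yields
\[
\frac{\gamma^2}4\le\frac{3dT}{N^2}+\frac1r+2\eta\le\frac{4dT}{N^2}.
\]
So $\gamma\le4\sqrt{dT}/N$, which is the claim in both cases.
\end{proof}

\begin{cor}
\label{cor:opt}
Suppose that a deterministic query algorithm computes a normalized kernel for every evaluable coding, and gives margin $\gamma(m)$ to every concept with an $m$-bit code. Suppose that, on two strings of length $22m$, it makes at most $T(m)\ge1$ queries about $m$-bit codes. Then $\gamma(m)\le4T(m)2^{-m}$. If the queries are nonadaptive, then $\gamma(m)\le4\sqrt{T(m)}\,2^{-m}$.
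\end{cor}
\begin{proof}
Let $N=2^m$ and $X=\set{0,1}^{22m}$. A table defines a coding in which the $m$-bit codes denote its columns, viewed as subsets of $X$, and all other codes denote the empty set. This coding is evaluable because the table is finite. Queries outside the table have known answers, so the algorithm gives a $T(m)$-query scheme.
\end{proof}

In particular, polynomial time forces $\gamma(m)\le2^{-m}\poly(m)$, so Theorem \ref{thm:main}(ii) is optimal in this model up to a polynomial factor. Furthermore, our algorithm is nonadaptive for every choice of the $b_m$, and by (\ref{eq:few}) it has $T(m)\le2^{b_m+1}(22m+1)$. Its margin (\ref{eq:margin}) is therefore within a factor $O(m^{3/2})$ of the nonadaptive optimum throughout the range $0\le b_m\le m$.

\section{Conclusion}
Every evaluable concept class has an exact polynomial-time kernel whose margins are singly exponential in the description length, and the exponent we obtain is optimal for black-box constructions. Some questions remain. Theorem \ref{thm:lower} does not constrain algorithms that exploit the structure of automata: can a polynomial-time kernel close the factor of two between the exponents in Theorem \ref{thm:reg} and Proposition \ref{prop:yard}? Does adaptivity help when the number of queries is a power of $N$? Finally, we have not addressed the question from \cite{k07} of recovering an automaton efficiently from a learned hyperplane.

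\end{document}
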